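\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\hmax}{h_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Local Stabilizability of Spacecraft Attitude\\ with Saturated Reaction Wheels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a rigid spacecraft with three orthogonal reaction wheels can be locally stabilized at an attitude that requires some wheels to sit exactly at their momentum limit. There are no disturbances, the inertia matrix $J$ is arbitrary and known, and the momentum and torque bounds are hard. If at least one wheel is unsaturated, the target is always stabilizable. If all three are saturated, it is stabilizable if and only if small free nutations make the body drift against its angular momentum. With $n$ the momentum direction, this holds when $3\|Jn\|^2<(\tr J)\,n^TJn$ and fails when the inequality is strictly reversed. Consequently, between two and eight points of the momentum cube are not stabilizable, and all eight vertices fail when the wheels lie along principal axes. Exponential stabilization is impossible at exactly 26 points. Outside the case of equality, the positive results are realized by a closed-form sampled feedback. At the stabilizable points among the 26, its recovery time has optimal order among controls with bounded overshoot ratio.
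\end{abstract}

\section{Introduction}

A spacecraft at rest stores all of its angular momentum in its wheels. With three orthogonal wheels and limits $|h_i|\le\hmax$, an attitude can therefore be held only if the momentum, in body axes, lies in a cube \cite{markley}. On the boundary of the cube some wheels can be torqued in one direction only, and this is usually regarded as a loss of control. We ask whether it is: \emph{can an attitude that saturates one, two or all three wheels still be stabilized?} We know of no earlier answer. The closest work falls into four groups.

\smallskip
\noindent\textbf{Constrained feedback (interior targets).} Urrios, Vazquez and Pacheco-Ramos \cite{urrios} give an explicit law for global regulation under momentum and torque limits. They assume that the momentum lies in the open ball inscribed in the cube, and their barrier is singular on the boundary. Their safety argument also lets only one wheel saturate at a time (see Section~\ref{sec:edge}). These restrictions prompted our question. The quadratic program of \cite{shahraki} respects both limits, but relaxes its convergence condition.

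\smallskip
\noindent\textbf{Controllability (large excursions allowed).} Recurrence of the free motion gives global controllability of attitude dynamics \cite{crouch}, even with singular gyroscope arrays \cite{bhattiwari}. It does not show that a small error can be removed by a small maneuver.

\smallskip
\noindent\textbf{Local tests (linear, or other actuators).} One-sided inputs can control a linear oscillator \cite{saperstone,brammer}, which is the mechanism behind our easiest case. For control moment gyroscopes, Bhat and Paranjape \cite{bhatparanjape} study small-time controllability and stabilizability, and single out the critical points of the magnitude of the stored momentum. The 26 special points below are their analogues on the cube.

\smallskip
\noindent\textbf{Phase effects (no momentum limit).} A closed loop of the body momentum leaves a net rotation about the momentum axis \cite{montgomery,bloch}. Related effects reorient a spacecraft with two wheels \cite{krishnan}.

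\smallskip
This paper classifies every boundary target, for every inertia and every positive torque limit (Theorem~\ref{thm:main}). Stabilizability can fail only at the eight vertices. There, any use of the wheels turns the body about the momentum axis in the same sense, to first order. The only way back is to excite a nutation and let the body drift, so the sign of that drift decides the question. We compute its leading coefficient in closed form. We also construct a stabilizing feedback and prove lower bounds on the recovery time. The feedback is local and assumes an exact model. It repeats a steering maneuver, in the manner of \cite{lucibello}, and borrows the common scaling factor of \cite{urrios}.

Section~\ref{sec:dyn} sets up the dynamics and computes the drift. Section~\ref{sec:law} gives the law with its stability and safety proofs, Section~\ref{sec:class} the classification, Section~\ref{sec:ex} examples, and Section~\ref{sec:conc} conclusions.

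\section{Attitude Dynamics}
\label{sec:dyn}

\subsection{Problem Statement}

We use the model of \cite{urrios}. The wheels spin about the body axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $J=J^T\succ0$ need not be diagonal. Let $R\in SO(3)$ map inertial to body coordinates, and let $p$ be the constant inertial angular momentum. Then
\begin{equation}
 \dot R=-\omega^\times R,\qquad J\omega+h=Rp,\qquad \dot h=u.
 \label{eq:plant}
\end{equation}
A control is \emph{admissible} if $\|u\|_\infty\le\umax$ and $h$ stays in $K\triangleq[-\hmax,\hmax]^3$. The vector $p$ is fixed, and the state is $(R,h)\in SO(3)\times K$. The target is rest at $R=I$, that is, $(R,h)=(I,p)$.

The target is \emph{stabilizable} if for each $\rho>0$ there is $\delta>0$ with the following property: from every state within $\delta$ of the target, some admissible control gives a trajectory that stays within $\rho$ of it and converges to it. It is \emph{exponentially stabilizable} if, for small initial errors, the error can be kept below $Ce^{-ct}$ times its initial value. Negative results thus apply to controllers of every kind. Our positive results are all obtained by sampled feedback.

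For $p$ inside $K$ the limits are locally inactive and the problem is classical. We assume $p\in\partial K$ and call $p$
\begin{itemize}
\item \emph{regular} if $0<|p_i|<\hmax$ for some $i$;
\item a \emph{vertex} if $|p_i|=\hmax$ for all $i$;
\item a \emph{midpoint} otherwise.
\end{itemize}
The midpoints are the centers of the 6 faces and 12 edges. Throughout,
\begin{gather*}
 H_0\triangleq\|p\|,\quad n\triangleq p/H_0,\quad P\triangleq I-nn^T,\\
 A\triangleq J^{-1},\quad \|z\|_A^2\triangleq z^TAz,\quad J_n\triangleq n^TJn,
\end{gather*}
and $c,C$ are positive constants that may change from line to line.

\subsection{Attitude Representation}

Let $(q_0,q)$, with $q_0>0$, be the quaternion of $R$. Define
\begin{equation}
 x\triangleq Rn-n,\quad y\triangleq Px,\quad
 \psi\triangleq2\arctan\frac{n^Tq}{q_0},
\end{equation}
and $v\triangleq h-p$. The \emph{tilt} $y\in n^\perp$ locates the momentum in the body, and the \emph{twist} $\psi$ measures rotation about it. Near the target, $X\triangleq(y,\psi,v)$ is an analytic chart, and
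\begin{equation}
 \omega=A(H_0x-v),\qquad x=y-\tfrac12\|x\|^2n.
 \label{eq:omega}
\end{equation}
The kinematics become
\begin{align}
 \dot y&=n\times\left[(1+n^Tx)\,\omega-(n^T\omega)\,y\right],\label{eq:y}\\
 \dot\psi&=\frac{\omega^T(2n+x)}{2+n^Tx}=n^T\omega+\frac{\omega^Ty}{2+n^Tx}.\label{eq:psi}
\end{align}
The first is the projection of $\dot x=(n+x)\times\omega$. The second follows from $2\dot q_0=-q^T\omega$, $2\dot q=q_0\omega+q\times\omega$ and $2n+x=2[q_0^2n+(n^Tq)q+q_0\,n\times q]$. Neither right-hand side involves $\psi$.

Put $b\triangleq PJn$ and $G\triangleq J_n\psi+(n\times b)^Ty$. Since $J_nn+b=Jn$, equations \eqref{eq:omega}--\eqref{eq:psi} give
\begin{align}
 \dot G={}&-n^Tv-\tfrac12H_0\|x\|^2+\tfrac12J_n\,\omega^Ty\notag\\
 &-(n^T\omega)(b^Ty)+O(\|y\|^2\|\omega\|).
 \label{eq:G}
\end{align}

\subsection{Nutation and Drift}

The \emph{amplitude} $a\triangleq\|x\|_A$ satisfies
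\begin{equation}
 \tfrac{d}{dt}\tfrac12a^2=-(Ax)^T\big((n+x)\times Av\big),
 \label{eq:a}
\end{equation}
so it is conserved by the \emph{free motion} $v\equiv0$. The linearization of \eqref{eq:y} is
\begin{equation}
 \dot y=\Lambda y-n\times Av,\qquad \Lambda y\triangleq H_0\,n\times Ay.
 \label{eq:lin}
\end{equation}
On $n^\perp$, the map $\Lambda$ is skew for the inner product defined by $A$, and its determinant is $\Omega^2\triangleq H_0^2J_n/\det J$. Thus $e^{\Lambda t}=\cos(\Omega t)I+\Omega^{-1}\sin(\Omega t)\Lambda$ preserves $\|\cdot\|_A$.

The small level curves of $a$ are periodic orbits of the free flow $\phi_t$ of \eqref{eq:y}. Their period $\Pi(y)$ is analytic near $y=0$, with
\begin{equation}
 \Pi(y)=2\pi/\Omega+O(\|y\|^2).
 \label{eq:period}
\end{equation}
Indeed, the analytic Morse lemma gives a coordinate $\eta\in\mathbb C$ with $a=|\eta|$. The free flow is then $\dot\eta=\mathrm i\varpi(\eta)\eta$, with $\varpi$ real-valued, real-analytic and $|\varpi(0)|=\Omega$. Hence $\Pi=\int_0^{2\pi}|\varpi(e^{\mathrm i\theta}\eta)|^{-1}d\theta$ is analytic and rotation invariant.

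Let $g(y)$ be the value of \eqref{eq:psi} at $v=0$. The \emph{drift} is the mean twist rate of a free nutation,
\begin{equation}
 \nu(y)\triangleq\frac1{\Pi(y)}\int_0^{\Pi(y)}g(\phi_ty)\,dt.
 \label{eq:nu}
\end{equation}
It is analytic and depends only on $a$. Its leading coefficient involves
\begin{equation}
 \tau\triangleq3\,\frac{\|Jn\|^2}{n^TJn}-\tr J.
 \label{eq:tau}
\end{equation}

\begin{lemma}[Corrected twist]
\label{lem:drift}
The drift satisfies
\begin{equation}
 \nu=\frac{H_0\tau}{4J_n}\,a^2+O(a^3).
 \label{eq:nu2}
\end{equation}
Moreover, there is an analytic $f$ with $f(0)=0$ such that $F\triangleq\psi+f(y)$ obeys, along every trajectory near the target,
\begin{equation}
 \dot F=\nu(y)-\frac{n^Tv}{J_n}+O(\|y\|\|v\|).
 \label{eq:F}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Drift.} For $v=0$, \eqref{eq:G} reads $\dot G=H_0Q(y)+O(\|y\|^3)$, where
\[
 Q(y)=-\tfrac12\|y\|^2+\tfrac12J_n\,y^TAy-(n^TAy)(b^Ty).
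\]
The mean of $\dot G$ over a closed orbit is $J_n\nu$. With an error $O(a^3)$, we may average $Q$ over the linear motion $e^{\Lambda t}y$ instead. There the mean of $yy^T$ is $\frac12\|y\|_A^2S$, where $S=z_1z_1^T+z_2z_2^T$ for an $A$-orthonormal basis $z_1,z_2$ of $n^\perp$. Adding $Jn/\sqrt{J_n}$ gives an $A$-orthonormal basis of $\mathbb R^3$, so $S=J-Jnn^TJ/J_n$. Hence
\[
 \tr S=\tr J-\frac{\|Jn\|^2}{J_n},\qquad n^TASb=-\frac{\|b\|^2}{J_n},
\]
and $\tr(AS)=2$. Using $J_n^2+\|b\|^2=\|Jn\|^2$, the mean of $Q$ is
\[
 \tfrac12\|y\|_A^2\left(-\tfrac12\tr S+J_n+\|b\|^2/J_n\right)=\tfrac14\tau\|y\|_A^2.
\]
This proves \eqref{eq:nu2}.

\textit{Correction.} Set
\[
 f(y)\triangleq-\frac1{\Pi(y)}\int_0^{\Pi(y)}t\,(g-\nu)(\phi_ty)\,dt.
\]
Integration by parts shows that the derivative of $f$ along the free flow is $\nu-g$. Thus $\dot F=\nu$ when $v=0$. Now $F-G/J_n$ is an analytic function of $y$ whose derivative along the free flow is $O(\|y\|^2)$. As $\Lambda$ is invertible, this function has no linear part. Finally, $\dot F$ is affine in $v$, and at $y=0$ it equals $\dot G/J_n=-n^Tv/J_n$. This gives \eqref{eq:F}.
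\end{proof}

Along a ray from $y=0$, the amplitude is an analytic parameter. So either $\nu\equiv0$, or $\nu=\nu_ka^k+O(a^{k+1})$ with $k\ge2$ and $\nu_k\ne0$. We call the drift \emph{retrograde} if $\nu_k<0$. If it is not retrograde, then $\nu\ge0$ near $y=0$. By \eqref{eq:nu2}, the drift is retrograde when $\tau<0$ and is not when $\tau>0$.

\section{Feedback Control Law}
\label{sec:law}

\subsection{Wheel Pulses and Regulation Law}

Fix an integer $N\ge3$ and a gain $\eps>0$, and let
\[
 T\triangleq\frac{2\pi N}{\Omega},\qquad \chi(t)\triangleq1-\cos\frac{2\pi t}{T}.
\]
Then $\int_0^T\chi\,dt=T$ and $\int_0^T\chi^2dt=\frac32T$. Since $\chi$ and $\chi^2$ contain no harmonic of order $N$,
\begin{equation}
 \int_0^T\chi\,e^{\pm\Lambda t}dt=\int_0^T\chi^2e^{\pm\Lambda t}dt=0.
 \label{eq:orth}
\end{equation}
Choose $w$ with $p+w\in K$ as follows. At a regular point, take $w=(\hmax\sign p_i-p_i)\mathbf e_i$ with $0<|p_i|<\hmax$, so that $n^Tw>0$. At a midpoint, take $w=\hmax\mathbf e_i$ with $p_i=0$, so that $n^Tw=0$. At a vertex, take $w=0$.

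The controller first moves $h$ to $p$ along a straight segment, at the largest allowed speed. It then samples the state every $T$ units of time and applies $u=\dot v$, where
\begin{equation}
\begin{aligned}
 v(t)&=\chi(t)\,[\,sw-rp+\xi(t)\,],\\
 \xi(t)&=T^{-1}J\,(n\times e^{\Lambda t}d),
\end{aligned}
\label{eq:pulse}
\end{equation}
and $t\in[0,T]$ is the time since the last sample. Write $\psi_\pm\triangleq\max(\pm\psi,0)$ and $\hat y\triangleq y/\|y\|_A$. If $y=0$, let $\hat y$ be any vector of $n^\perp$ with $\|\hat y\|_A=1$. The pulse parameters are
\begin{equation}
\begin{gathered}
 (s,a^*)=\begin{cases}(0,\eps\psi_+)&\text{at a vertex},\\ (\eps\psi_+,0)&\text{otherwise},\end{cases}\\
 d=(a^*-a)\,\hat y,\qquad r=M\|d\|_A+\eps\psi_-,
\end{gathered}
\label{eq:law}
\end{equation}
with $M\triangleq\lambda_{\max}(J)^{3/2}/(T\hmax)$. If $s+r$ exceeds
\[
 \bar r\triangleq\min\left\{\frac12,\ \frac{\umax}{3\Omega\hmax}\right\},
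\]
then $s$, $r$ and $d$ are all multiplied by $\bar r/(s+r)$. Outside the chart, no pulse is applied.

\begin{remark}[Role of the parameters]
The term $\xi$ steers the amplitude to $a^*$. The term $-rp$ backs the wheels away from their limits. This makes room for $\xi$ and increases $\psi$, so it also removes a negative twist. A positive twist is removed by $sw$ or, at a vertex, by the drift of a nutation that is sustained on purpose.
\end{remark}

\subsection{Stability}

In this subsection $p$ is regular, a midpoint, or a vertex with $\tau<0$. At a sample, put
\[
 \zeta\triangleq\eps|\psi|,\qquad e\triangleq|a-a^*|.
\]
Let $k=1$ if $p$ is regular or $\psi\le0$, and $k=2$ otherwise. Primes denote values at the next sample. The constants
\[
 C_0\triangleq\frac{H_0TM+\|b\|\lambda_{\max}(J)^{1/2}}{J_n},\qquad \Gamma\triangleq2C_0+1
\]
depend on neither $N$ nor $\eps$.

\begin{lemma}[One sampling period]
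\label{lem:step}
For every large enough $N$ there is $\kappa>0$, with one value for $\psi\le0$ and one for $\psi>0$, such that
\begin{align}
 |\psi'-\psi+\kappa\sign(\psi)\zeta^k|&\le C_0e+o(e+\zeta^k),\label{eq:step1}\\
 |a'-a^*|&\le\frac{\kappa\zeta^k}{4\Gamma}+o(e+\zeta^k)\label{eq:step2}
\end{align}
as $(e,\zeta)\to0$. Neither $\kappa$ nor the remainders depend on $\eps$.
\end{lemma}

\begin{proof}
The quantities $y,s,r,d$ are $O(e+\zeta)$, so the scaling is inactive. Both $y'$ and $\psi'-\psi$ are analytic functions of $(y,s,r,d)$ that do not involve $\eps$. By \eqref{eq:G}, \eqref{eq:lin} and \eqref{eq:orth}, their linear parts are, respectively,
\begin{equation}
 y+d,\qquad \frac{T(H_0r-s\,n^Tw)-(n\times b)^Td}{J_n}.
 \label{eq:linparts}
\end{equation}

We first reduce to $e=0$. Let $\bar y$ be the point of amplitude $a^*$ on the ray through $\hat y$. The derivative of $t\mapsto a(t\hat y)$ is $1+O(t)$, so $\bar y-y=d+o(e)$. Compare the actual sample with the sample $(\bar y,\psi)$, for which $e=0$. The arguments $(y,s,r,d)$ differ by $(y-\bar y,0,Me,d)$. By \eqref{eq:linparts} and continuity of the derivatives, the two values of $y'$ differ by $o(e)$, and the two values of $\psi'$ by at most $C_0e+o(e)$. As $a$ is Lipschitz in $y$, it suffices to treat $e=0$.

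\emph{Case 1} ($k=1$). Here $y=d=0$, and \eqref{eq:linparts} gives $y'=O(\zeta^2)$. The claims hold with $\kappa=TH_0/J_n$ for $\psi\le0$, and with $\kappa=Tn^Tw/J_n$ for $\psi>0$.

\emph{Case 2} (vertex, $\psi>0$). The pulse vanishes and the body nutates freely, so $a'=a^*=\zeta$. By \eqref{eq:period}, $T=N\Pi(y)+O(\zeta^2)$. Since $\dot\psi=O(\zeta)$, we get $\psi'-\psi=T\nu+O(\zeta^3)$. Take $\kappa=-TH_0\tau/(4J_n)>0$.

\emph{Case 3} (midpoint, $\psi>0$). Now $y(0)=0$ and $v=\zeta\chi w$, with $w\perp n$. Expand $y(t)=\zeta y_1+\zeta^2y_2+O(\zeta^3)$ and put $z=H_0y_1-\chi w$. Then $\omega=\zeta Az+O(\zeta^2)$ and
\[
 \dot z=\Lambda z-\dot\chi w,\qquad z(0)=0.
\]
Both $\max|\dot\chi|$ and $\int_0^T|\ddot\chi|\,dt$ are $O(1/N)$. One integration by parts in the variation-of-constants formula therefore gives $z=O(1/N)$, uniformly on $[0,T]$. Thus $y_1=\chi w/H_0+O(1/N)$, and the second-order terms of \eqref{eq:y} read
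\[
 \dot y_2=\Lambda y_2-\frac{\|w\|^2}{2H_0}\chi^2\,n\times An+O(1/N).
\]
By \eqref{eq:orth}, $y_2(T)$ is bounded independently of $N$. Also $y_1(T)=0$ by \eqref{eq:linparts}. So $a'\le C\zeta^2+O(\zeta^3)$, with $C$ independent of $N$.

In \eqref{eq:G} we have $n^Tv=0$, and the coefficient of $\zeta^2$ is $-\|w\|^2\chi^2/(2H_0)+O(1/N)$. Integrating gives $\psi'-\psi=-\kappa\zeta^2+O(\zeta^3)$, where
\[
 \kappa=\frac{3T\|w\|^2}{4H_0J_n}+O(1)\quad\text{as }N\to\infty.
\]
For large $N$ we have $\kappa\ge4\Gamma C$, which proves both claims.
\end{proof}

\begin{theorem}[Local asymptotic stability]
\label{thm:stab}
Let $p$ be regular, a midpoint, or a vertex with $\tau<0$. Take $N$ as in Lemma~\ref{lem:step}, and take $\eps\le\min\{1/\kappa,1/(4\Gamma)\}$ for both values of $\kappa$. Under \eqref{eq:pulse}--\eqref{eq:law}, every solution with $\delta\triangleq\|X(0)\|$ small enough satisfies
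\begin{equation}
 \|X(t)\|\le\begin{cases}C\delta\exp(-ct)&\text{if $p$ is regular},\\ C\delta/(1+\delta t)&\text{otherwise}.\end{cases}
 \label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Consider $W\triangleq|\psi|+\Gamma e$ at the samples. It is comparable to $\|y\|+|\psi|$. For $\zeta\le1$ we have $\kappa\zeta^k\le|\psi|$, so \eqref{eq:step1} gives
\[
 |\psi'|\le|\psi|-\kappa\zeta^k+C_0e+o(e+\zeta^k).
\]
Since $a^*$ is $\eps$-Lipschitz in $\psi$, we have $e'\le|a'-a^*|+\eps|\psi'-\psi|$. Therefore
\[
 \Gamma e'\le\tfrac14\kappa\zeta^k+\tfrac14(\kappa\zeta^k+C_0e)+o(e+\zeta^k).
\]
Adding these inequalities gives $W'-W\le-\frac12\kappa\zeta^k-e+o(e+\zeta^k)$. For small $W$ it follows that
\begin{equation}
 W'\le W-\tfrac14(\kappa\zeta^k+e).
 \label{eq:W}
\end{equation}
Thus $W$ stays small and tends to zero. At a regular point, $W'\le(1-c)W$. Otherwise $W'\le W-cW^2$, so $1/W$ grows by at least $c$ per sample. Between samples, $\|X\|\le CW$. The initial move of the wheels takes time $O(\delta)$ and keeps $\|X\|\le C\delta$. This proves \eqref{eq:rate}.
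\end{proof}

\subsection{Safety}

\begin{theorem}[Admissibility]
\label{thm:safe}
For every $p\in\partial K$, $N\ge3$ and $\eps>0$, the law \eqref{eq:pulse}--\eqref{eq:law} is admissible from every state in $SO(3)\times K$.
\end{theorem}

\begin{proof}
The initial move is admissible because $K$ is convex. After scaling, $s,r\ge0$, $s+r\le\bar r$ and $r\ge M\|d\|_A$. The last inequality gives $\|\xi\|\le r\hmax$ and $\|\dot\xi\|\le\Omega r\hmax$.

\textit{Momentum.} Write $\xi=r\xi_0$ with $\xi_0\in K$. Then
\[
 h=(1-\chi s-\chi r)\,p+\chi s\,(p+w)+\chi r\,\xi_0.
\]
As $0\le\chi\le2$ and $s+r\le\frac12$, this is a convex combination of points of $K$.

\textit{Torque.} Since $|\dot\chi|\le\Omega/3$,
\[
 \|u\|_\infty\le\tfrac23\Omega\hmax(s+r)+2\Omega\hmax r\le\umax.\qedhere
\]
\end{proof}

\section{Classification of Saturated Targets}
\label{sec:class}

\subsection{Limits on Every Controller}

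Let $X_\delta\triangleq(0,\delta,0)$, with $\delta>0$ small. In this state the spacecraft is at rest, turned from the target by the angle $\delta$ about the momentum axis.

\begin{proposition}[Obstruction and recovery time]
\label{prop:lower}
Let $p$ be a midpoint or a vertex. There are $c,\rho_0>0$ with the following property. Consider an admissible trajectory from $X_\delta$ with $\|X\|\le\rho\le\rho_0$ on $[0,t]$. Then $\|X(t)\|\ge c\delta$ in each of these cases:
\begin{enumerate}
\item[(a)] $t\le c\delta/\rho^2$;
\item[(b)] $p$ is a vertex and $t\le c/\rho$;
\item[(c)] $p$ is a vertex whose drift is not retrograde, and $t$ is arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
Initially $F=\delta$, and $|F|\le C\|X\|$. It is enough to show that $F(t)\ge\delta/2$.

(a) Each $p_i$ is $0$ or $\pm\hmax$, so $n^Tv\le0$ whenever $h\in K$. Lemma~\ref{lem:drift} then gives $\dot F\ge-C\rho^2$.

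(b), (c) At a vertex, $-n^Tv=\|v\|_1/\sqrt3$. For small $\rho_0$ this term dominates the remainder in \eqref{eq:F}, so
\begin{equation}
 \dot F\ge\nu+c_1\|v\|
 \label{eq:mono}
\end{equation}
for some $c_1>0$. In case (c), $\nu\ge0$ and $F$ never decreases. For (b), let $L(t)=\int_0^t\|v\|$. Since $a(0)=0$, \eqref{eq:a} gives $a\le CL$, and hence $\nu\ge-Ca^2\ge-C\rho L$. As $L$ is nondecreasing, \eqref{eq:mono} yields
\[
 F(t)-\delta\ge(c_1-C\rho t)L(t).
\]
This is nonnegative for $t\le c_1/(C\rho)$.
\end{proof}

Take $\rho$ to be a fixed multiple of $\delta$ in (a). Any control with bounded overshoot ratio then needs a time of order $1/\delta$ to reduce the error by a large fixed factor. The second rate in \eqref{eq:rate} attains this order. Part (b) shows that, at a vertex, the delay does not vanish as $\delta\to0$ even if a fixed small excursion is allowed.

\subsection{Necessary and Sufficient Conditions}

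\begin{theorem}[Classification]
\label{thm:main}
Consider \eqref{eq:plant} with any $J=J^T\succ0$, $\umax>0$ and $p\in\partial K$.
\begin{enumerate}
\item[(i)] The target is exponentially stabilizable if and only if $p$ is regular.
\item[(ii)] If $p$ is a midpoint, the target is stabilizable.
\item[(iii)] If $p$ is a vertex, the target is stabilizable if and only if the drift is retrograde. In particular, it is stabilizable if
\[
 3\|Jn\|^2<(\tr J)\,n^TJn,
\]
and it is not if the opposite strict inequality holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1 (necessity).} Suppose an exponential bound holds at a midpoint or a vertex. Proposition~\ref{prop:lower}(a), with $\rho=C\delta$, gives $\|X(t)\|\ge c\delta$ at a time of order $1/\delta$. This contradicts the bound as $\delta\to0$. Necessity in (iii) is Proposition~\ref{prop:lower}(c).

\textit{Step 2 (sufficiency).} Theorems~\ref{thm:stab} and~\ref{thm:safe} cover every case except a retrograde vertex with $\tau=0$.

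\textit{Step 3 (the remaining case).} Let $\nu=\nu_ka^k+O(a^{k+1})$ with $\nu_k<0$. Change \eqref{eq:law} in two ways. Use $F$ in place of $\psi$, so that $\zeta=\eps|F|$. Take $\hat y$ along $\tilde y\triangleq\phi_Ty$, which has the same amplitude as $y$. The proof of Theorem~\ref{thm:safe} is unaffected.

Compare a pulse with the free motion from the same $y$. Here $s=0$ and $d=O(r)$, so \eqref{eq:F}, \eqref{eq:orth} and \eqref{eq:linparts} give
\begin{align*}
 y'&=\tilde y+d+o(r),\\
 F'-F&=T\nu(y)+TH_0r/J_n+o(r).
\end{align*}
As in Lemma~\ref{lem:step}, the point $\tilde y+d$ has amplitude $a^*+o(e)$.

If $F\le0$, then $r=Me+\zeta$ and $\nu(y)=o(e)$. So \eqref{eq:step1}--\eqref{eq:step2} hold for $F$, with exponent $1$ and $\kappa=TH_0/J_n$. If $F>0$, then $r=Me$. Since $d\nu/da\to0$ as $a\to0$, we also have $\nu(y)=\nu_k\zeta^k+o(e+\zeta^k)$. So they hold with exponent $k$ and $\kappa=-T\nu_k$. Choosing $\eps$ as before gives \eqref{eq:W} for $W=|F|+\Gamma e$. Hence $W$ decreases to zero, and the target is stabilizable.
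\end{proof}

\begin{corollary}[Number of exceptional targets]
\label{cor:count}
For every $J$, the number of points of $\partial K$ that are not stabilizable is $2$, $4$, $6$ or $8$. Each value occurs. If $J$ is diagonal, the number is $8$.
\end{corollary}

\begin{proof}
Replacing $p$ by $-p$ reverses both the free motion and the sign of $\psi$. Opposite vertices therefore have the same drift, and the number is even.

If $J$ is a multiple of $I$, then $g$ is proportional to $x^T(2n+x)=0$. The drift vanishes, and all vertices fail. Otherwise, note that $J_n\tau=n^T(3J^2-(\tr J)J)n$ and that $nn^T$ has mean $I/3$ over the vertices. The mean of $J_n\tau$ is thus
\[
 \tr J^2-\tfrac13(\tr J)^2>0,
\]
so some vertex fails. For diagonal $J$, the eight values coincide and all vertices fail.

Finally, let $J=I+\beta B$, with $B$ symmetric with zero diagonal and $\beta>0$ small. Then $\tau=3\beta\,n^TBn+O(\beta^2)$. The values of $n^TBn$ on the four cube diagonals can be any four numbers with zero sum. So we can make one, two or three of them positive and the rest negative.
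\end{proof}

A target that fails the test can still be reached, though only by leaving its neighborhood. This follows from the standard recurrence argument \cite{crouch,bhattiwari}.

\begin{proposition}[Reachability]
\label{prop:reach}
Any two states of $SO(3)\times K$ are joined by an admissible trajectory.
\end{proposition}

\begin{proof}
An analytic control-affine system on a connected manifold, with controls in a neighborhood of zero, is controllable if it satisfies the Lie algebra rank condition and the Poisson stable points of its uncontrolled field are dense \cite[Ch.~4]{jurdjevic}. Apply this on $SO(3)\times\operatorname{int}K$.

The control fields $\partial/\partial h_i$ and their brackets with the uncontrolled field span the tangent space, since $A$ is invertible. The uncontrolled field is complete. Its divergence for Haar times Lebesgue measure is $\tr(A(Rp)^\times)=0$. The volume is finite, so Poincar\'e recurrence gives the required density. A boundary state is joined to the interior, forward or backward in time, by moving $h$ radially.
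\end{proof}

Every stabilizable target is therefore globally asymptotically controllable. The maneuver that brings the state near it is not in closed form.

\begin{remark}[Nearly saturated wheels]
Let $p$ be a vertex, and raise the wheel capacity to $\hmax+\mu$. If $\tau<0$, the bound \eqref{eq:rate} remains available however small $\mu$ is. If the drift is not retrograde, then $-n^Tv\ge(\|v\|_1-6\mu)/\sqrt3$, and \eqref{eq:F} gives $\dot F\ge-C\mu$. Recovery from $X_\delta$ within $\|X\|\le\rho_0$ then takes time at least $c\delta/\mu$. So a nonzero $\tau$ also decides whether the recovery time stays bounded as the margin shrinks.
\end{remark}

\begin{remark}[Other wheel arrays]
Theorem~\ref{thm:main} extends to any array whose axis matrix $E$ has rank three. Let $h^*$ be the target wheel vector, with $p=Eh^*\ne0$, and put $v=E(h-h^*)$. Call the target regular if some feasible change $w$ of $h^*$ has $n^TEw>0$. Otherwise, call it a midpoint if some axis is orthogonal to $n$, and let $w$ move that wheel only. The remaining targets play the role of vertices, and there $-n^Tv\ge c\|h-h^*\|$. The proofs apply with $h-h^*=\chi(sw-rh^*+E^+\xi)$, where $E^+$ is a right inverse of $E$, and with $M$ multiplied by $\|E^+\|$.
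\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Axisymmetric Body}

Suppose that $n$ is a symmetry axis of $J$, with transverse inertia $J_t$. In free motion the angle $\theta$ between $Rn$ and $n$ is constant, and \eqref{eq:psi} gives exactly
\[
 \nu=H_0\left(\frac1{J_t}-\frac1{J_n}\right)(1-\cos\theta).
\]
This agrees with \eqref{eq:nu2}, since $\tau=2(J_n-J_t)$ and $a^2\sim\theta^2/J_t$. With all three wheels saturated, such a body is stabilizable if it is prolate, and is not if it is oblate or spherical.

\subsection{Non-Diagonal Inertia}

Following the simulations of \cite{urrios}, take $J=R_0^T\diag(15,10,8)R_0$. Here $R_0$ is the right-handed rotation by $30^\circ$ about $(1,1,1)^T$. Then
\[
 J_n\tau=(R_0n)^T\diag(180,-30,-72)\,(R_0n),
\]
and four of the eight vertices are stabilizable:
\begin{center}
\begin{tabular}{crc}
\hline
$p/\hmax$ & $J_n\tau$ & stabilizable\\
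\hline
$\pm(1,1,1)$ & $26.0$ & no\\
$\pm(-1,1,1)$ & $-13.8$ & yes\\
$\pm(1,-1,1)$ & $123.4$ & no\\
$\pm(1,1,-1)$ & $-31.7$ & yes\\
\hline
\end{tabular}
\end{center}
With the same body and wheels along its principal axes, none would be.

\subsection{Simultaneous Saturation Under Barrier Feedback}
\label{sec:edge}

Simultaneous saturation also matters in transients. The law of \cite{urrios} is
\[
 u=k_p\sigma+\gamma k_dJDJ\omega,\qquad D_{ii}=|\hmax^2-h_i^2|^{-1}.
\]
Here $\sigma$ is the vector of Modified Rodrigues Parameters, $D$ is diagonal, and $\gamma\in(0,1]$ enforces $\|u\|_\infty\le\umax$. The safety theorem there asserts that $|h_i|<\hmax$ for all time. Its proof assumes that a single wheel reaches the limit first, and the assertion can fail at an edge.

Take zero total momentum, so that $J\omega=-h$, and
\[
 J=\begin{pmatrix}3&0&1\\0&3&1\\1&1&3\end{pmatrix},\qquad
 \frac3{\sqrt{11}}<\frac{k_p}{\umax}<\frac3{\sqrt{10}}.
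\]
The upper bound is the gain condition of \cite{urrios}. For $\ell=(1,1,-3)^T$ we have $J\ell=-7\mathbf e_3$. Using $u_3\ge-\umax$,
\[
 \dot h_1+\dot h_2\ge k_p\ell^T\sigma-3\umax-7k_dD_{33}|h_3|.
\]
Choose $\sigma^\circ$ along $\ell$ with norm slightly below one, and let $h^\circ=\hmax(1,1,0)^T$. The right side exceeds some $c>0$ near $(\sigma^\circ,h^\circ)$. Velocities are bounded while $h$ is inside $K$. So, for small $\beta>0$, the solution from $(\sigma^\circ,(1-\beta)h^\circ)$ reaches $\partial K$ by time $2\beta\hmax/c$, before it can leave that neighborhood.

\section{Conclusion}
\label{sec:conc}

For the disturbance-free three-wheel model, saturation at the target destroys local stabilizability only at vertices of the momentum cube. There the sign of the nutation drift gives a necessary and sufficient condition, independent of the torque limit. The sign is that of \eqref{eq:tau} when $\tau\ne0$. When $\tau=0$ it depends on higher Taylor coefficients of \eqref{eq:nu}, which we have not put in closed form.

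Open questions include a closed-form global feedback for saturated targets, and the effect of inertia errors and of internal damping on the sustained nutation. Curved momentum envelopes are another natural case, since their curvature enters at the same order as the drift.

\end{document}
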